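# Breakdown and Maximum Bias of Profile Robust-BD Estimators for General Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust-Bregman divergence (BD) estimator of the parametric component of a general partially linear model profiles out a kernel fit and has a bounded influence function. We show that this does not give the usual protection against outliers. Consider $n$ observations, a smoothing variable on $[0,1]$, a compactly supported kernel with bandwidth $h$, and one fixed leverage weight for both fitting stages. For Huber-type losses and regular designs, two added outliers break the estimator down, and $O(nh)$ suffice if they must lie in the design interval. For smooth bounded losses of redescending or binary type, under regularity and identification conditions, the maximum bias from $m\le n$ outliers has exact order $\sqrt{m/n}$, rather than $m/n$. This holds once $m$ exceeds a constant or, inside the design interval, a constant multiple of $nh$. The order $nh$ of that threshold is sharp. Under the same conditions, minimizing the integrated local criterion gives maximum bias $O(m/n)$. With Lipschitz nuisance functions and $nh^4\to0$, it also retains the normal limit of the profile estimator.

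**Keywords:** breakdown point; Bregman divergence; local-polynomial regression; maximum bias; profile estimation; semiparametric model; Wald statistic

## 1. Introduction

For a response $Y$ and covariates $X\in\mathbb R^d$ and $T\in[0,1]$, the general partially linear model (GPLM) has mean

$$\mathrm E(Y\mid X,T)=F^{-1}(X^\top\beta_o+\eta^o(T)),\tag{1}$$

where $F$ is a known link and $\eta^o$ is an unknown function. The profile method [1] fits $\eta^o$ locally for each $\beta$, inserts the fit into a global criterion, and minimizes over $\beta$. Boente, He and Zhou [2] introduced robust losses and leverage weights into this method. Zhang and Zhang [3] extended it to robust-BD losses and local polynomials, proved asymptotic normality, and derived Wald-type and likelihood ratio-type tests.

These estimators have bounded influence functions. One would therefore expect $m$ outliers to move them by $O(m/n)$, and the limit theorems to survive $o(\sqrt n)$ outliers. Earlier work leaves this question open. (i) The theorems of [2,3] concern clean samples, and resistance to outliers is examined numerically. (ii) A few outliers can destroy a local fit [2,4]. However, such damage is confined to a window of vanishing width, and its effect on the estimator of $\beta_o$ has not, to our knowledge, been determined. (iii) Profiling and backfitting are asymptotically equivalent on clean data with suitable bandwidths [5], but this does not compare them under contamination.

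This paper shows that the expected strengthening of [2,3] is false, and determines what holds instead. Under the conditions of Section 2 and Appendix A, our contributions are as follows.

- For Huber-type losses, the breakdown point is at most $2/(n+2)$. It remains $O(h)$ when outliers are restricted to the design interval. See Section 3.2.
- For bounded losses, the maximum bias has exact order $\sqrt{m/n}$ above a threshold in $m$. Inside the design interval, that threshold has exact order $nh$. See Sections 3.3 and 4.1.
- For any fixed contamination fraction, both failures occur with i.i.d. outliers drawn independently of the sample. See Section 4.2.
- For bounded losses, any diverging number of unrestricted outliers can destroy the level of the tests. An integrated version of the estimator has the same normal limit and retains it under $o(\sqrt n)$ outliers. See Section 5.

Square-root bias is known for unweighted regression M-estimators with bounded losses [6], whose influence functions are unbounded. Bounded-influence regression estimators are the classical way to obtain linear bias [7]. Here, the square root appears despite bounded influence and is caused by profiling. Section 6 contains a discussion, and Appendix A contains the proofs.

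## 2. Robust-BD Estimators and Maximum Bias

### 2.1. Loss Functions

Let $\ell(y,\theta)$ be the loss at linear predictor $\theta$, and write $\ell_j=\partial^j\ell/\partial\theta^j$. For the robust-BD with concave generating function $q$, variance function $V$ and bounded odd score $\psi$,

$$\ell_1(y,\theta)=\big[\psi(r(y,\mu))-\mathrm E_\mu\psi(r(Y,\mu))\big]\,q''(\mu)\sqrt{V(\mu)}/F'(\mu),$$

where $\mu=F^{-1}(\theta)$ and $r(y,\mu)=(y-\mu)/\sqrt{V(\mu)}$; see [3]. We treat three types of loss. In the first two, $\ell(y,\theta)=\rho(y-\theta)$, where $\rho$ is even and continuously differentiable, with $\rho(0)=0<\rho(r)$ for $r\ne0$.

- **Type I (Huber-type).** The function $\rho$ is convex and, after re-scaling, $\rho'=1$ on some interval $[k,\infty)$.
- **Type II (redescending).** The function $\rho$ is bounded and nondecreasing on $[0,\infty)$, and $r\rho'(r)\to0$ as $r\to\infty$.
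- **Type III (binary).** Here $y\in\{0,1\}$, $F^{-1}$ is an increasing bijection onto $(0,1)$, $\ell$ is bounded, and $\ell_1(y,\theta)=-\{y-F^{-1}(\theta)\}g(\theta)$. The function $g$ is positive and continuous, with $\theta g(\theta)\to0$ as $|\theta|\to\infty$.

The Gaussian simulations and both data analyses in [3] use a Type I loss. The robust Bernoulli deviance used there is of Type III, with $g(\theta)=O(e^{-|\theta|/2})$. The theory in [3] assumes a bounded loss, as in Types II and III.

### 2.2. Profile Estimator

Throughout, the degree $p\ge0$ is fixed and $0<h\le1/2$. The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$. The weight $w$ is fixed, continuous and positive, and $w(x)(1+\|x\|)$ is bounded. The weights used in [2,3] have this property when their centers and scales are held fixed.

For a data set $D$ of points $(y,x,\tau)$ and a polynomial $P$ of degree at most $p$, define

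$$S_D(P;t,\beta)=\sum_{(y,x,\tau)\in D}\ell\Big(y,x^\top\beta+P\Big(\frac{\tau-t}h\Big)\Big)w(x)K\Big(\frac{\tau-t}h\Big).$$

The local fit is $\widehat\eta_{\beta,D}(t)=P(0)$, where $P$ minimizes $S_D(\cdot;t,\beta)$. For a closed parameter set $\mathcal K\subseteq\mathbb R^d$, the profile estimator is

$$\widehat\beta(D)=\arg\min_{\beta\in\mathcal K}L_D(\beta),\qquad L_D(\beta)=\sum_{(y,x,\tau)\in D}\ell\big(y,x^\top\beta+\widehat\eta_{\beta,D}(\tau)\big)w(x).\tag{2}$$

This is Equation (23) of [3] with $w_1=w_2=w$. For $p=0$, it is the estimator of [2].

If a minimum is not attained, we take a limit point along a minimizing sequence, allowing infinite values. Ties may be broken by any rule that depends only on the criterion being minimized.

### 2.3. Maximum Bias

Let $Z=\{(Y_i,X_i,T_i)\}_{i=1}^n$ be the clean sample, with $T_i\in[0,1]$. Following [8], define

$$b(m)=\sup_{|O|\le m}\|\widehat\beta(Z\cup O)-\widehat\beta(Z)\|,$$

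where $O$ is a collection of added points, possibly repeated. Define $b_{\rm in}(m)$ in the same way, with the $T$-values in $O$ restricted to $[0,1]$.

Write $\|P\|=\max_{|u|\le1}|P(u)|$ and $\nu(t)=\#\{i:|T_i-t|\le2h\}$. We call $Z$ *regular*, with constants $a_1,a_2>0$, if for all $t\in[0,1]$ and all $P$,

$$\sum_{i=1}^n w(X_i)K\Big(\frac{T_i-t}h\Big)\Big|P\Big(\frac{T_i-t}h\Big)\Big|\ge a_1nh\|P\|,\qquad \nu(t)\le a_2nh.\tag{3}$$

Under Condition A in the Appendix, this holds with probability tending to one.

## 3. Finite-Sample Lower Bounds

### 3.1. An Explicit Example

Take $d=1$, $p=0$, Huber's loss, the Epanechnikov kernel and $w(x)=(1+x^2)^{-1/2}$. At a location $t$ with $\nu(t)=0$, add

$$(M,0,t),\qquad(0,-M,t),\qquad\text{and two copies of }(0,0,t+h/\sqrt2).$$

Since $2K(1/\sqrt2)=K(0)$, the local criterion at $t$ is proportional to

$$\rho(a)+\rho(M-a)+w(M)\rho(M\beta-a).$$

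The sum of the first two terms is constant on $[k,M-k]$. Hence the fit equals $M\beta$ in that range: it is determined entirely by the point with almost no weight. The fit at $t+h/\sqrt2$ stays in $[-k,k]$. Consequently, as $M\to\infty$,

$$L_{Z\cup O}(\beta)=L_Z(\beta)+M\big[1-\min\{1,\max(0,\beta)\}\big]+O(1+|\beta|).$$

In effect, the outliers impose the constraint $\beta\ge1$.

Within the local criterion at $t$, the gain of one point is offset by the loss of its neighbors. In (2), those neighbors are evaluated at their own fits, so the offset disappears.

### 3.2. Huber-Type Losses

Clean observations can play the role of the neighbors, which reduces the number of outliers to two.

**Theorem 1** (Breakdown for Type I losses). *Let $\ell$ be of Type I. There is $C$, depending only on $w,K,p,a_1,a_2$, such that the following holds for every regular sample with $nh\ge C$. For every nonempty compact convex $\mathcal B\subset\mathbb R^d$, every $\beta^*\notin\mathcal B$ and every $\Delta>0$, there is $O$ with*

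$$\inf_{\beta\in\mathcal B}L_{Z\cup O}(\beta)>L_{Z\cup O}(\beta^*)+\Delta.\tag{4}$$

*The set $O$ can be chosen in either of two ways:*

*(i) two points, with a common $T$-value in $[0,1+h]$;*

*(ii) at most $Cnh$ points, with all $T$-values in $[0,1]$.*

Taking $\mathcal B$ to be a ball shows that $b(2)$ and $b_{\rm in}(Cnh)$ both equal $\sup_{\beta\in\mathcal K}\|\beta-\widehat\beta(Z)\|$, the largest possible value. For $\mathcal K=\mathbb R^d$, both are infinite.

### 3.3. Bounded Losses

With a bounded loss, $m$ outliers can still create a drop of order $m$ in (2) over a short range of $\beta$.

**Theorem 2** (Square-root bias for Types II and III). *Let $\ell$ be of Type II or III, and fix $A\ge1$. Suppose that $\beta^\circ$ minimizes $L_Z$ over $\mathcal K$, that the ball of radius $1/A$ about $\beta^\circ$ lies in $\mathcal K$, and that on this ball*

$$L_Z(\beta)\le L_Z(\beta^\circ)+An\|\beta-\beta^\circ\|^2.\tag{5}$$

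*For Type III, suppose also that $1/A\le\|\beta^\circ\|\le A$. There are $c,C>0$, depending only on $\ell,w,K,p,A$, with the following property. Whenever $t\in\mathbb R$ and $C\{1+\nu(t)\}\le m\le n$, some set $O$ of at most $m$ points, with $T$-values in $[t,t+h]$, satisfies*

$$\inf_{\|\beta-\beta^\circ\|\le c\sqrt{m/n}}L_{Z\cup O}(\beta)\ge\inf_{\mathcal K}L_{Z\cup O}+cm.\tag{6}$$

## 4. Asymptotic Order of the Maximum Bias

Condition A in the Appendix concerns sampling and requires $h\to0$ and $nh^2\to\infty$. Condition B requires a smooth loss, a compact $\mathcal K$, identification conditions like those of [3], and $\beta_o\ne0$ for Type III.

### 4.1. Matching Upper Bounds

**Theorem 3** (Exact orders). *Assume Conditions A and B. There are $c,C>0$ such that, with probability tending to one, the following hold simultaneously in $m$.*

*(i) For all three types, $b_{\rm in}(m)\le Cm/n$ when $m\le cnh$.*

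*(ii) For Types II and III,*

$$c\sqrt{m/n}\le b(m)\le C\sqrt{m/n}\qquad\text{when }C\le m\le n.$$

*The same two bounds hold for $b_{\rm in}(m)$ when $Cnh\le m\le n$.*

Thus, as the fraction of outliers inside the design interval grows from $ch$ to $Ch$, the bias for a bounded loss rises from $O(h)$ to order $\sqrt h$.

### 4.2. Random Outliers

The outliers in Section 3 are tuned to the sample. For a fixed contamination fraction, this is unnecessary.

**Theorem 4** (Outliers independent of the sample). *Assume Condition A and fix $\varepsilon\in(0,1]$. Let $O$ consist of $\lceil\varepsilon n\rceil$ independent copies of $(Y^*,X^*,1/2+hU^*)$, independent of $Z$. A finitely supported law for $(Y^*,X^*,U^*)$, with $U^*\in[0,1]$ and not depending on $n$, can be chosen as follows.*

*(i) For Type I and any given $\mathcal B,\beta^*,\Delta$ as in Theorem 1, inequality (4) holds with probability tending to one.*

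*(ii) For Types II and III under Condition B, $\mathrm P\{\|\widehat\beta(Z\cup O)-\beta_o\|\ge c\sqrt\varepsilon\}\to1$, where $c>0$ does not depend on $\varepsilon$.*

## 5. Robust Inference for $\beta_o$

### 5.1. Tests Based on the Profile Estimator

For the true simple hypothesis $\beta=\beta_o$, the statistics of [3], computed from $D$, take the form

$$W_n=n(\widehat\beta(D)-\beta_o)^\top\widehat V^{-1}(\widehat\beta(D)-\beta_o),\qquad\Lambda_n=2\{L_D(\beta_o)-\inf_{\mathcal K}L_D\}.$$

**Corollary 1** (Loss of level). *Assume Conditions A and B, a loss of Type II or III, and the clean-sample rate $\widehat\beta(Z)-\beta_o=O_{\rm P}(n^{-1/2})$ established in [3]. If $m_n\to\infty$, however slowly, there are sets of at most $m_n$ outliers, with $T$-values outside $[0,1]$, for which $\Lambda_n\to\infty$ in probability. The same holds for $W_n$ whenever $\widehat V$ is positive definite and $O_{\rm P}(1)$.*

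In particular, knowing the true covariance matrix does not rescue the Wald-type test.

### 5.2. Integrated Robust-BD Estimator

The example in Section 3.1 suggests retaining the whole minimized local criterion. Define

$$\widetilde\beta(D)=\arg\min_{\beta\in\mathcal K}I_D(\beta),\qquad I_D(\beta)=\frac1{nh}\int_0^1\inf_PS_D(P;t,\beta)\,dt.\tag{7}$$

Aggregating local criteria is an established idea, used in minimum average variance estimation [9], smooth backfitting [10] and analysis of deviance [11]. What we add is its stability under arbitrary outliers.

With $\ell_1$ and $\ell_2$ evaluated at $(Y,X^\top\beta_o+\eta^o(T))$, put

$$\xi(t)=\frac{\mathrm E\{\ell_2w(X)X\mid T=t\}}{\mathrm E\{\ell_2w(X)\mid T=t\}},\qquad\widetilde X=X-\xi(T),$$

$$\mathbf H_0=\mathrm E\{\ell_2w(X)\widetilde X\widetilde X^\top\},\qquad\Omega_0=\mathrm E\{\ell_1^2w^2(X)\widetilde X\widetilde X^\top\}.$$

These are the matrices in Equations (25) and (27) of [3].

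**Theorem 5** (Linear bias with the same normal limit). *Assume Conditions A and B, and a loss of any of the three types.*

*(i) There is $C$ such that, with probability tending to one, every finite $O$ satisfies*

$$\|\widetilde\beta(Z\cup O)-\widetilde\beta(Z)\|\le C|O|/n.$$

*(ii) Suppose also that $\eta^o$ and $\xi$ are Lipschitz and $nh^4\to0$. For any possibly data-dependent $O_n$ with $|O_n|=o(\sqrt n)$,*

$$\sqrt n\{\widetilde\beta(Z\cup O_n)-\beta_o\}\xrightarrow{\mathcal D}N(0,\mathbf H_0^{-1}\Omega_0\mathbf H_0^{-1}).$$

### 5.3. Comparison with the Two-Step Algorithm

The algorithm in Section 3 of [3] approximates (2) by alternately updating $\beta$ and the local fit. Its interior fixed points solve the backfitting equation

$$U_D(\beta):=\sum_{(y,x,\tau)\in D}\ell_1\big(y,x^\top\beta+\widehat\eta_{\beta,D}(\tau)\big)w(x)x=0.$$

**Proposition 1** (Local stability of fixed points). *Assume Conditions A and B. There are $C$ and a fixed ball $\mathcal N$ about $\beta_o$ such that, with probability tending to one, the following holds for every $O$. Any zero of $U_{Z\cup O}$ in $\mathcal N$ lies within $C|O|/n$ of any zero of $U_Z$ in $\mathcal N$.*

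Good behavior of that algorithm on contaminated data therefore does not establish robustness of the minimizer (2).

## 6. Discussion

The clean-sample theorems of [2,3] are unaffected by our results. What fails is their natural extension to contaminated samples. Discarding observations outside the design interval protects (2) only against a contamination fraction of order $h$, which tends to zero. Criterion (7) removes this restriction without changing the asymptotic variance.

The upper bounds require smooth losses, whereas Theorems 1, 2 and 4(i) do not. The robust exponential loss is unbounded and is not among our three types. Finally, a Wald-type test based on (7) needs a covariance estimator that also resists outliers. This is a separate requirement even in linear regression [12].

## Appendix A. Proofs of Main Results

**Notation:** The letters $c,C$ denote positive constants that may change between occurrences. We allow data points to carry positive real masses, which multiply their terms in $S_D$ and $L_D$.

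By continuity of $K$, fix distinct $u_0,\dots,u_p\in(0,1)$ with

$$K(u_j)>0,\qquad\sum_jK(u_j)\le K(0)/100.\tag{A1}$$

Let $\Pi_j$ be the Lagrange basis polynomials for these nodes. Put $c_j=\Pi_j(0)\ne0$ and $\Gamma=\sum_j|c_j|\ge1$. Then

$$P(0)=\sum_jc_jP(u_j),\qquad\max_j|P(u_j)|\ge|P(0)|/\Gamma.\tag{A2}$$

**Condition A:**

- A1. The observations are i.i.d., and $T$ has a continuous positive density $f$ on $[0,1]$. The law of $(Y,X)$ given $T=t$ is weakly continuous in $t$, and $\sup_t\mathrm E(Y^2+\|X\|^6\mid T=t)<\infty$.
- A2. $h\to0$ and $nh^2\to\infty$.

**Condition B:**

- B1. The derivatives $\ell_1,\ell_2,\ell_3$ are bounded, and $\ell_3$ is Lipschitz in $\theta$, uniformly in $y$.
- B2. The set $\mathcal K$ is compact and convex, with $\beta_o$ in its interior. Also, $\mathrm E\{\ell_1(Y,X^\top\beta_o+\eta^o(T))\mid X,T\}=0$. For Type III, $\beta_o\ne0$.
- B3. For $t\in[0,1]$ and $\beta\in\mathcal K$, the function $S(a;t,\beta)=\mathrm E\{\ell(Y,X^\top\beta+a)w(X)\mid T=t\}$ has a unique minimizer $\eta_\beta(t)$ over $[-\infty,\infty]$, and it is finite. Moreover, $\eta_{\beta_o}=\eta^o$, and $\beta_o$ uniquely minimizes $J(\beta)=\mathrm E\,S(\eta_\beta(T);T,\beta)$ over $\mathcal K$.
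- B4. For every $t$, the Hessian of $S$ in $(a,\beta)$ is positive definite at $(\eta^o(t),\beta_o)$.

### A.1. Huber-Type Losses

Given $D$ and $t$, write $U_i=(\tau_i-t)/h$, and let $K_i$ be $w(x_i)K(U_i)$ times the mass of point $i$. Define

$$\kappa_D(t)=\min_{P(0)=1}\sum_iK_i|P(U_i)|.$$

Choose an affine function $e$ with $e\le0$ on $\mathcal B$ and $e(\beta^*)=1$. We add two kinds of points at $T=t$.

- *Balancing points* have the form $(M+x^\top\beta^*,x,t)$. Their covariates do not depend on $M$, and their total $w$-weight is $\lambda=\kappa_D(t)/K(0)$.
- The *pointer* is the point $(y,x,t)$ with $y-x^\top\beta=Me(\beta)$ for all $\beta$. It has a fixed positive mass, and $w(x)=O(1/M)$.

At $\beta^*$, all these points satisfy $y-x^\top\beta^*=M$.

**Lemma A1.** *Let $\ell$ be of Type I and $\kappa=\kappa_D(t)>0$. There is $a_0$, independent of $M$, such that for $M>2a_0$ every local fit at $t$ in the enlarged data set is at most $a_0$ for $\beta\in\mathcal B$, and lies in $[M-a_0,M]$ for $\beta=\beta^*$.*

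**Proof.** Let $\varphi_\beta(a)=\inf_{P(0)=a}S_D(P;t,\beta)$, which is convex in $a$. We first show that it is exactly linear for large $a$.

Write $\rho(r)=\max_{|z|\le1}\{zr-\rho^*(z)\}$, where $\rho^*(z)=\max_{|r|\le k}\{zr-\rho(r)\}$ is convex and $k$-Lipschitz. Let $\mathcal P$ be the polytope of vectors $z$ with $|z_i|\le1$ and $\sum_iK_iz_iU_i^j=0$ for $1\le j\le p$. The minimax theorem gives $\kappa=\max_{z\in\mathcal P}\sum_iK_iz_i$ and

$$\varphi_\beta(a)=\max_{z\in\mathcal P}\Big[a\sum_iK_iz_i-\sum_iK_i\{z_i(y_i-x_i^\top\beta)+\rho^*(z_i)\}\Big].\tag{A3}$$

Let $\mathcal P^*$ be the face on which $\sum_iK_iz_i=\kappa$. By Hoffman's error bound [13], there is $c>0$ with $\kappa-\sum_iK_iz_i\ge c\operatorname{dist}(z,\mathcal P^*)$ on $\mathcal P$. The second sum in (A3) is Lipschitz in $z$, uniformly over $\beta\in\mathcal B\cup\{\beta^*\}$. For $a$ above some $a_0$, the maximum is therefore attained on $\mathcal P^*$, and $\varphi_\beta$ has slope $\kappa$.

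After enlarging $a_0$, the balancing points contribute slope $-\kappa$ on $a\le M-a_0$. Their criterion plus $\varphi_\beta$ is thus constant on $[a_0,M-a_0]$. On this interval, the pointer's loss is strictly increasing for $\beta\in\mathcal B$ and strictly decreasing for $\beta=\beta^*$. At $\beta^*$, the total is also strictly increasing beyond $M$. Convexity completes the proof. □

**Proof of Theorem 1.** Here $O(1)$ refers to $M\to\infty$ with everything else fixed. Recall that $\rho\ge0$ and that $\rho(r)-|r|$ is bounded.

*Part (i).* Let $T_{\max}=\max_iT_i$ and $t>T_{\max}$. By (3), there are at least $p+1$ distinct design values. The piecewise linear minimum defining $\kappa_Z(t)$ is attained at a vertex, that is, at a polynomial vanishing at $p$ of these values. Hence

$$\kappa_Z(t)=\min_{\mathcal I}\sum_iw(X_i)K\Big(\frac{T_i-t}h\Big)\prod_{\tau\in\mathcal I}\Big|\frac{T_i-\tau}{t-\tau}\Big|,$$

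where $\mathcal I$ ranges over sets of $p$ distinct design values. This function is continuous on $(T_{\max},\infty)$ and vanishes at $T_{\max}+h$. By (3) and continuity of $K$, it is at least $a_1nh/2$ just to the right of $T_{\max}$. For large $nh$, some $t$ therefore has $\kappa_Z(t)=w(0)K(0)$.

Add the balancing point $(M,0,t)$ and the pointer. Lemma A1 gives $\inf_{\mathcal B}L_{Z\cup O}\ge w(0)M-O(1)$, while at $\beta^*$ both outliers have loss $O(1)$.

At a clean location, the clean part of the local criterion is at least $a_1nh\|P\|-O(1)$. The outlier part is Lipschitz in $P$ with constant $2\sup w\sup K<a_1nh$. All fits at clean locations are thus $O(1)$. It follows that $L_{Z\cup O}(\beta^*)=O(1)$, and (4) holds for large $M$.

*Part (ii).* Take $t=1/2$ and $N\ge nh$. For each $j$, add $\lceil N/K(u_j)\rceil$ copies of $(0,0,t+hu_j)$, called *anchors*. Let $D$ consist of $Z$ and the anchors. By (A2) and (3), $cN\le\kappa_D(t)\le CN$.

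Since $w$ takes every value in $(0,w(0)]$, the weight $\lambda$ can be realized exactly by at most $CN$ balancing points. Add these and the pointer. Lemma A1 gives $\inf_{\mathcal B}L_{Z\cup O}\ge\lambda M-O(1)$. We now bound the contributions to $L_{Z\cup O}(\beta^*)$.

The balancing points and the pointer contribute $O(1)$.

At $t+hu_j$, the local criterion at $P=0$ equals $K(u_j)\lambda M+O(1)$. Its minimum is at least $K(0)$ times the contribution of the anchors at that location. By (A1), all anchors together contribute at most $\lambda M/100+O(1)$.

Clean points farther than $h$ from $t$ contribute $O(1)$. For any other clean point, let $P$ be its minimizing polynomial, expressed in the variable $(\tau-t)/h$. This change of variable alters its norm by a bounded factor. We construct $Q$ such that

$$|Q(u_j)|\le|P(u_j)|\ \text{for all }j,\qquad|M-Q(0)|\le|M-P(0)|,\qquad\|Q\|\le CM.\tag{A4}$$

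If $P(0)\le0$, take $Q=0$. Otherwise, put $Q(u_j)=\vartheta P(u_j)$ when $c_jP(u_j)>0$, and $Q(u_j)=0$ at the other nodes. Choose $\vartheta\in(0,1]$ so that $Q(0)=\min\{P(0),M\}$. Then $|c_jQ(u_j)|\le M$, which gives (A4).

Every added point has no larger loss under $Q$ than under $P$. By optimality of $P$, the clean part of the criterion is no larger at $P$ than at $Q$. Hence (3) yields $\|P\|\le CM+O(1)$. There are at most $a_2nh$ such clean points, so

$$L_{Z\cup O}(\beta^*)\le\lambda M/100+CnhM+O(1).$$

Take $N$ to be a sufficiently large multiple of $nh$, and then take $M$ large. □

### A.2. Bounded Losses

**Lemma A2.** *Let $\ell$ be of Type II or III and $\beta^\circ\in\mathbb R^d$, with $1/A\le\|\beta^\circ\|\le A$ for Type III. There are $c,C,\sigma_0>0$, depending only on $\ell,w,K,p,A$, with the following property. For any $Z$, $t$, $N\ge C\{1+\nu(t)\}$ and $\sigma\in(0,\sigma_0]$, there are $\beta_\sigma$ with $\|\beta_\sigma-\beta^\circ\|\le C\sigma$ and a set $O$ of at most $CN$ points, with $T$-values in $[t,t+h]$, such that*

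$$(L_{Z\cup O}-L_Z)(\beta)\ge(L_{Z\cup O}-L_Z)(\beta_\sigma)+\frac N{4K(0)}\quad\text{for }\|\beta-\beta^\circ\|\le c\sigma.\tag{A5}$$

**Proof.** We create two distant minima of the local criterion at $t$ and let $\beta$ decide between them.

*Step 1: A common form of the loss.* For Type II, set $R=\rho/\rho(\infty)-1$.

For Type III, boundedness of $\ell$ implies $\int g<\infty$. Set $\pi=\int F^{-1}g/\int g$. The function $\pi\ell(1,\theta)+(1-\pi)\ell(0,\theta)$ has derivative $(F^{-1}-\pi)g$. It thus has equal limits at $\pm\infty$ and a unique minimum at $F(\pi)$. Normalize it to have limits $0$ and minimum $-1$, and write the result as $R(\theta-F(\pi))$. For this type, we measure all fitted values from $F(\pi)$.

In both cases, $-1\le R\le0$, $R$ is monotone on each half-line, and $R=-1$ only at zero. Also, $|R(r)|+|rR'(r)|\to0$ at infinity. Fix $s_0,r_0,\alpha>0$ such that $R'\le-\alpha$ on $[-s_0-2r_0,-s_0+2r_0]$.

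Let $v$ be a unit vector for Type II, and let $v=\beta^\circ/\|\beta^\circ\|^2$ for Type III. Put $\gamma=\gamma(\beta)=1+v^\top(\beta-\beta^\circ)$. For any $s$, there are at most two atoms whose weighted loss at fitted value $a$ is $R(a-s\gamma)$ plus a constant. To obtain them, take $x=-sv$. For Type II, use $y=s+x^\top\beta^\circ$. For Type III, use $y=1$ and $y=0$ in proportions $\pi$ and $1-\pi$. Scale the masses by the normalizing constant divided by $w(x)$. We call these atoms a *well at $s$*.

*Step 2: The outliers.* We will choose $\delta$ small, then $M$ large, then $\{1+\nu(t)\}/N$ and $\sigma_0$ small. For $\lambda\in[1/2,2]$, place

- $N/K(u_j)$ wells at $0$, with $T=t+hu_j$, for each $j$;
- $\lambda N/K(0)$ wells at $M$ and $\delta\lambda N/K(0)$ wells at $M+s_0$, with $T=t$.

An atom of mass $i+\vartheta$, with $i$ an integer and $0\le\vartheta<1$, is realized by $i$ copies and, if $\vartheta>0$, one further point whose covariate is shifted by $(1/\vartheta-1)v$. The weight of that point tends to zero as $\vartheta\to0$, and the point becomes another copy as $\vartheta\to1$. Since $\ell$ is bounded and Lipschitz, the local criterion at $\beta^\circ$ is continuous in $\lambda$, uniformly in $P$.

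Put $W(a,\gamma)=R(a-M\gamma)+\delta R(a-(M+s_0)\gamma)$. Up to an additive constant, the local criterion at $t$ divided by $N$ is

$$\Phi(P,\beta)=\sum_jR(P(u_j))+\lambda W(P(0),\gamma)+E(P,\beta).$$

The term $E$ comes from the clean points and from rounding at most $2(p+3)$ atoms. Its supremum norm and its Lipschitz constant in $(P,\beta)$ are at most $\zeta=C\{1+\nu(t)\}/N$, where $C$ does not depend on $\delta$ or $M$. Define

$$\omega=\sup_{|r|\ge M/(4\Gamma)}\{|R(r)|+M|R'(r)|\},$$

which tends to zero as $M\to\infty$, and set

$$V_0(\beta)=\inf_{P(0)\le M/2}\Phi(P,\beta),\qquad V_1(\beta)=\inf_{P(0)\ge M/2}\Phi(P,\beta),\qquad G=V_1-V_0.$$

*Step 3: The two minima.* If $P(0)\le M/2$ and $\gamma\ge3/4$, then $|\lambda W|\le4\omega$. Hence $|V_0(\beta^\circ)+p+1|\le4\omega+\zeta$.

If $P(0)\ge M/2$, then (A2) gives an index $j$ with $|P(u_j)|\ge M/(2\Gamma)$. Therefore

$$\Phi(P,\beta)\ge-p-\omega+\lambda W(P(0),\gamma)-\zeta.\tag{A6}$$

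The polynomial with $P(0)=M$ and $P(u_1)=\dots=P(u_p)=0$ shows that

$$V_1(\beta^\circ)\le-p-\lambda+\zeta.\tag{A7}$$

Thus $G(\beta^\circ)=1-\lambda+O(\delta+\omega+\zeta)$.

Moreover, suppose that $P(0)\ge M/2$ and $\Phi(P,\beta^\circ)\le V_1(\beta^\circ)+\delta$. Then (A6) and (A7) give $R(P(0)-M)\le-1+C(\delta+\omega+\zeta)$. Our choices therefore ensure that $|P(0)-M|\le r_0$.

*Step 4: Switching between them.* Let $\beta_\sigma=\beta^\circ-\sigma v/\|v\|^2$, so that $\gamma(\beta_\sigma)=1-\sigma$. Take a near-minimizer $P$ as at the end of Step 3, together with its index $j$. Replace $(P,\beta^\circ)$ by $(P-M\sigma\Pi_j/c_j,\beta_\sigma)$. For small $\sigma_0$, the intercept remains above $M/2$, and the terms of $\Phi$ change as follows.

- The first term of $W$ is unchanged.
- The argument of its second term increases by $s_0\sigma$, so $\lambda W$ decreases by at least $\alpha\delta s_0\sigma/2$.
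- Among the node terms, only the $j$-th changes, by at most $\omega\sigma/|c_j|$.
- The term $E$ changes by at most $CM\zeta\sigma$.

On $P(0)\le M/2$, the derivative of $\lambda W$ in $\gamma$ is $O(\omega)$. Thus $V_0$ changes by at most $C(\omega+\zeta)\sigma$. With $\alpha_1=\alpha\delta s_0/4$, we obtain, uniformly in $\lambda$,

$$V_1(\beta_\sigma)\le V_1(\beta^\circ),\qquad G(\beta_\sigma)\le G(\beta^\circ)-\alpha_1\sigma.\tag{A8}$$

By Step 3, $G(\beta^\circ)\ge1/4$ at $\lambda=1/2$ and $G(\beta^\circ)<0$ at $\lambda=2$. By continuity, choose $\lambda$ so that $G(\beta^\circ)=\alpha_1\sigma/2$. With $M$ now fixed, $G$ has a bounded Lipschitz constant in $\beta$. Hence

$$G(\beta_\sigma)\le-\alpha_1\sigma/2,\qquad G(\beta)\ge\alpha_1\sigma/4\quad\text{for }\|\beta-\beta^\circ\|\le c\sigma.\tag{A9}$$

*Step 5: The profile criterion.* The following comparisons apply along minimizing sequences and pass to their limits.

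On the ball in (A9), the fit at $t$ is at most $M/2$, so $\lambda W\ge-4\omega$. At $\beta_\sigma$, the fit is at least $M/2$, and (A6)–(A8) give $\lambda W\le-1/2+\omega+2\zeta$. The contribution to (2) of the wells with $T=t$ therefore drops by at least

$$N(1/2-5\omega-2\zeta)/K(0).$$

At $t+hu_j$, compare the fit $a$ with the zero polynomial, which minimizes the loss of every well at $0$. This gives

$$\frac{K(0)}{K(u_j)}\{R(a)+1\}\le\frac{4K(u_j)}{K(0)}+2\zeta.$$

By (A1), the total contribution of these wells to (2) varies with $\beta$ by at most $N\{0.04+2(p+1)\zeta\}/K(0)$.

Finally, at most $\nu(t)$ clean fits are altered. Their effect, together with that of rounding, is at most $C\zeta N$. Combining the three bounds proves (A5). □

**Proof of Theorem 2.** Apply Lemma A2 with $N=m/C$ and $\sigma=c'\sqrt{m/n}$. For sufficiently small $c'$, both $\beta_\sigma$ and the ball in (A5) lie in the ball where (5) holds. Also, $L_Z(\beta_\sigma)-L_Z(\beta^\circ)\le N/\{8K(0)\}$. Since $\beta^\circ$ minimizes $L_Z$, (A5) implies (6). □

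### A.3. Upper Bounds

Write $s_n=S_Z/(nh)$. We identify polynomials with their coefficient vectors, and numbers with constant polynomials.

**Lemma A3.** *Under Condition A, (3) holds with probability tending to one, for some $a_1,a_2>0$. Under Conditions A and B, there are $r>0$ and a closed ball $\mathcal N\subset\mathcal K$ about $\beta_o$, on which $|\eta_\beta-\eta^o|\le r$, such that the following hold.*

*(i) For each $\delta>0$, there is $c_\delta>0$ such that, with probability tending to one, $s_n(P;t,\beta)\ge s_n(\eta_\beta(t);t,\beta)+c_\delta$ whenever $t\in[0,1]$, $\beta\in\mathcal K$ and $\|P-\eta_\beta(t)\|\ge\delta$.*

*(ii) With probability tending to one, for all $t\in[0,1]$, $\beta\in\mathcal N$ and $\|P-\eta^o(t)\|\le2r$, the Hessian of $s_n$ in $(P,\beta)$ has eigenvalues in $[c,C]$, and its third derivatives are bounded by $C$.*

*(iii) Both $L_Z/n$ and $I_Z$ converge in probability to $J$, uniformly on $\mathcal K$. Their Hessians converge uniformly on $\mathcal N$ to $\nabla^2J$, which is positive definite there, with $\nabla^2J(\beta_o)=\mathbf H_0$.*

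**Proof.** Let $A_t=\{u\in[-1,1]:t+hu\in[0,1]\}$, and put

$$\bar s(P;t,\beta)=f(t)\int_{A_t}K(u)S(P(u);t,\beta)\,du.$$

We claim that $s_n-\bar s$ and its derivatives in $(P,\beta)$ up to order three are $o_{\rm P}(1)$, uniformly in $t$, $\beta\in\mathcal K$ and bounded $P$. For bounded losses, $s_n-\bar s=o_{\rm P}(1)$ uniformly over all $P$.

We use two standard facts. A function of bounded variation, composed with a finite-dimensional linear class, yields a class with polynomial uniform covering numbers [14]. A class with such covering numbers and a square-integrable envelope has uniform empirical error $O_{\rm P}(n^{-1/2})$ ([15], Theorem 19.14).

The first fact covers the kernel factors, the variable $(\tau-t)/h$ truncated to $[-1,1]$, and the bounded losses over all $P$. Sums, products and Lipschitz composition give the remaining summands, with envelope $C(1+|y|+\|x\|^3)$. After division by $h$, the stochastic error is $O_{\rm P}((nh^2)^{-1/2})=o_{\rm P}(1)$. The expectations converge by uniform continuity of $f$, $S$ and the derivatives of $S$, which follows from Conditions A1 and B1. For bounded losses, $S$ is continuous up to $a=\pm\infty$. This proves the claim.

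Each $A_t$ contains $[0,1]$ or $[-1,0]$. By compactness, a polynomial of norm one exceeds a fixed positive number in absolute value on a subset of $A_t$ whose $K$-measure is bounded below. The same empirical argument, applied to the sums in (3), now proves regularity using only Condition A.

By Condition B3 and compactness, $\eta_\beta(t)$ is continuous and is a uniformly well-separated minimizer of $S$. For Type I, this also uses coercivity. The preceding fact about polynomials gives (i) for $\bar s$. Condition B4 and continuity give (ii) for $\bar s$. The claim transfers both statements to $s_n$.

By (i), $\widehat\eta_{\beta,Z}$ converges uniformly to $\eta_\beta$. The minimizer of $\bar s$ is the constant polynomial $\eta_\beta(t)$. By (ii) and the implicit function theorem, the first two $\beta$-derivatives of the fit also converge uniformly on $\mathcal N$. Substitution into (2) and the uniform law of large numbers prove (iii) for $L_Z/n$.

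Finally, $\min_P\bar s=f(t)S(\eta_\beta(t);t,\beta)\int_{A_t}K$, and $\int_{A_t}K=1$ outside a set of length $2h$. The Hessian of a partial minimum is the Schur complement of the full Hessian. This proves (iii) for $I_Z$ and identifies $\nabla^2J(\beta_o)=\mathbf H_0$. □

For a set $O$ of $m$ points, write $s_O=S_O/(nh)$ and

$$\varepsilon(t)=(nh)^{-1}\#\{(y,x,\tau)\in O:|\tau-t|\le h\}.$$

By (3),

$$\int_0^1\varepsilon(t)\,dt\le2m/n,\qquad\sum_{i=1}^n\varepsilon(T_i)\le Cm.\tag{A10}$$

**Lemma A4.** *Assume Conditions A and B. For each $\delta>0$, there is $\varepsilon_\delta>0$ such that the following holds with probability tending to one, for all $O$ and $t\in[0,1]$. If $\varepsilon(t)\le\varepsilon_\delta$ and $\beta\in\mathcal K$, every minimizer $P^O$ of $s_n+s_O$ is within $\delta$ of $\eta_\beta(t)$. If $\varepsilon(t)\le\varepsilon_r$ and $\beta\in\mathcal N$, this minimizer is unique and differentiable in $\beta$, and*

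$$\|P^O-\widehat P\|+\|\partial_\beta P^O-\partial_\beta\widehat P\|\le C\varepsilon(t),\tag{A11}$$

*where $\widehat P$ minimizes $s_n$.*

**Proof.** Since $w(x)(1+\|x\|)$ is bounded, all first derivatives of $s_O$ are $O(\varepsilon(t))$. So are its second derivatives involving at least one differentiation in $P$.

For a bounded loss, $|s_O|\le C\varepsilon(t)$, and the first assertion follows from Lemma A3(i). For Type I, the criterion on the sphere $\|P-\eta_\beta(t)\|=\delta$ exceeds its value at the center by at least $c_\delta-C\delta\varepsilon(t)>0$. Convexity gives the same assertion.

For small $\varepsilon_r$, Lemma A3(ii) shows that $s_n+s_O$ is uniformly strongly convex in $P$ on $\|P-\eta^o(t)\|\le2r$. This gives uniqueness and the first bound in (A11). The second follows from the implicit function formula $\partial_\beta P=-(\partial^2_{PP}s)^{-1}\partial^2_{P\beta}s$, applied to $s=s_n$ and $s=s_n+s_O$, and the bound on the third derivatives of $s_n$. □

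**Proof of Theorem 3.** By Lemma A3(iii), $\widehat\beta(Z)$ is consistent. With probability tending to one,

$$cn\|\beta-\widehat\beta(Z)\|^2\le L_Z(\beta)-\min L_Z\le Cn\|\beta-\widehat\beta(Z)\|^2\quad\text{on }\mathcal N,\tag{A12}$$

and $L_Z-\min L_Z\ge cn$ on $\mathcal K\setminus\mathcal N$. Write $\Psi=L_{Z\cup O}-L_Z$.

*Part (i).* Fix a small $\delta$, and take the constant in $m\le cnh$ so small that $\varepsilon(t)\le\min(\varepsilon_\delta,\varepsilon_r)$ everywhere. All fits, including those at the outliers, are then within $\delta$ of $\eta_\beta$. Each clean term changes by at most $C\delta$, and each outlier term has bounded oscillation over $\mathcal K$. Thus $\Psi$ has oscillation at most $C(\delta n+m)$, which confines the estimator to $\mathcal N$.

On $\mathcal N$, a term of (2) has gradient $w(x)\ell_1\cdot(x+\partial_\beta\widehat\eta)$. This is bounded for each outlier. By (A11), it changes by at most $C\varepsilon(T_i)$ for clean point $i$. Hence $\Psi$ is $Cm$-Lipschitz by (A10), and (A12) gives the bound $Cm/n$.

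*Part (ii).* The lower bounds follow from (A12) and Theorem 2, with $t=3$ for $b$ and $t=1/2$ for $b_{\rm in}$.

For the upper bound, (A10) shows that at most $Cm/\varepsilon_\delta$ clean points have $\varepsilon(T_i)>\varepsilon_\delta$. Since the loss is bounded, $|\Psi|\le C(\delta n+m+m/\varepsilon_\delta)$ on $\mathcal K$. The estimator therefore lies in $\mathcal N$ if $m/n$ is below a small constant. On $\mathcal N$, (A10), (A11) and boundedness give $|\Psi|\le Cm$. Now (A12) yields the bound $C\sqrt{m/n}$. For larger $m/n$, compactness of $\mathcal K$ suffices. □

### A.4. Random Outliers and Inference

**Proof of Theorem 4.** In each part, we normalize a construction with real masses to a probability law. If its total mass is $\mu_0$, put $N=\lceil\varepsilon n\rceil/\mu_0$. The observed multiplicities divided by $N$ then converge in probability to the prescribed masses.

*Part (i).* Take anchors of masses $1/K(u_j)$. Apply Lemma A1 to these anchors alone, using a balancing atom at $x=0$ and a pointer of mass one. Neither $\lambda$ nor $\mu_0$ depends on $M$.

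Fix $M$. The clean part of the local criterion at $t=1/2$ is $O_{\rm P}(nh)=o_{\rm P}(N)$ on compact sets. The full criterion divided by $N$ thus converges uniformly on compact sets of $(P,\beta)$ to that of the construction. Both are convex in $P$, and the limit is coercive because of the anchors. The bounds of Lemma A1 therefore hold up to $o_{\rm P}(1)$, uniformly over $\mathcal B\cup\{\beta^*\}$. Hence

$$\inf_{\mathcal B}L_{Z\cup O}\ge N(\lambda M-C)-o_{\rm P}(n).$$

Put $r_i=Y_i-X_i^\top\beta^*$. Compare the fit at a clean $T_j$ with (A4) if $|T_j-t|\le h$, and with zero otherwise. By (3),

$$|\widehat\eta_{\beta^*,Z\cup O}(T_j)|\le C+\frac C{nh}\sum_{i:|T_i-T_j|\le h}|r_i|+CM\,\mathrm I(|T_j-t|\le h).$$

Summing over $j$ shows that the clean points contribute at most $Cn+o_{\rm P}(n)$ at $\beta^*$. The anchor comparison from Theorem 1(ii) then gives

$$L_{Z\cup O}(\beta^*)\le N(\lambda M/100+C)+Cn+o_{\rm P}(n).$$

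The constants $C$ do not depend on $M$. A sufficiently large fixed $M$ proves (4).

*Part (ii).* Perform Steps 1–4 of Lemma A2 with $\beta^\circ=\beta_o$, $\sigma=c'\sqrt\varepsilon$, real masses and $E=0$. The total mass is bounded, so $N\ge c\varepsilon n$.

In the sample, the clean points and the random multiplicities perturb the normalized local criteria by $o_{\rm P}(1)$ in supremum norm. The signs in (A9) therefore persist, and $V_1(\beta_\sigma)\le-p-\lambda+o_{\rm P}(1)$. Step 5 uses only these facts and supremum bounds, so (A5) holds with probability tending to one. Finally, Lemma A3(iii) gives $L_Z(\beta_\sigma)-\min L_Z\le Cn\sigma^2+o_{\rm P}(n)$. Choosing $c'$ small completes the proof. □

**Proof of Corollary 1.** We may assume $m_n\le n$. Apply Theorem 2 with $t=3$. Since $m_n\to\infty$, the ball in (6) contains $\beta_o$ with probability tending to one. On that event, $\Lambda_n\ge2cm_n$. Also,

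$$\sqrt n\|\widehat\beta(Z\cup O)-\beta_o\|\ge c\sqrt{m_n}-O_{\rm P}(1),$$

which implies $W_n\to\infty$ in probability. □

**Proof of Theorem 5.** *Part (i).* Put $m=|O|$ and $\Psi_t(\beta)=\inf_P(s_n+s_O)-\inf_Ps_n$. We show that $\Psi_t$ has oscillation at most $C\varepsilon(t)$ on $\mathcal K$ and Lipschitz constant at most $C\varepsilon(t)$ on $\mathcal N$.

Both criteria are $C\{1+\varepsilon(t)\}$-Lipschitz in $\beta$, uniformly in $P$, and so are their infima. This proves both assertions when $\varepsilon(t)>\varepsilon_r$.

Suppose that $\varepsilon(t)\le\varepsilon_r$. Then $s_O(P^O)\le\Psi_t\le s_O(\widehat P)$. Both polynomials are bounded and $s_O$ is $C\varepsilon(t)$-Lipschitz, which gives the oscillation bound. On $\mathcal N$, (A11) gives

$$\nabla\Psi_t=\partial_\beta s_n(P^O)-\partial_\beta s_n(\widehat P)+\partial_\beta s_O(P^O)=O(\varepsilon(t)).$$

Integrating and using (A10), we find that $I_{Z\cup O}-I_Z$ has oscillation at most $Cm/n$ on $\mathcal K$ and is $Cm/n$-Lipschitz on $\mathcal N$. For small $m/n$, the first bound confines the minimizer to $\mathcal N$. The second bound and strong convexity of $I_Z$ then prove (i). For larger $m/n$, use compactness.

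*Part (ii).* By part (i), it suffices to treat the clean sample. Put $\theta_i=X_i^\top\beta_o+\eta^o(T_i)$, $U_i=(T_i-t)/h$ and $r_n^2=h^2+(nh)^{-1}$. Note that $r_n^2=o(n^{-1/2})$.

Let $\widehat P_t$ be the local minimizer at $\beta_o$. By Condition B2, $\partial_Ps_n(\eta^o(t);t,\beta_o)$ has mean $O(h)$ and variance $O((nh)^{-1})$. Strong convexity and Markov's inequality give

$$\int_0^1\|\widehat P_t-\eta^o(t)\|^2dt=O_{\rm P}(r_n^2).\tag{A13}$$

The first-order condition for the intercept allows us to subtract $\xi(t)$ from $X_i$. Thus

$$\nabla I_Z(\beta_o)=\int_0^1\frac1{nh}\sum_iK(U_i)w(X_i)\ell_1(Y_i,\theta_i+\Delta_i)\{X_i-\xi(t)\}\,dt,$$

where $\Delta_i=\{\widehat P_t(U_i)-\eta^o(t)\}+\{\eta^o(t)-\eta^o(T_i)\}$.

Expand $\ell_1$ about $\theta_i$. The quadratic remainder is $O_{\rm P}(r_n^2)$ by (3) and (A13). In the linear term, $h$ and the coefficients of $\widehat P_t-\eta^o(t)$ multiply averages of the form

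$$\frac1{nh}\sum_iK(U_i)w(X_i)\ell_2(Y_i,\theta_i)\{X_i-\xi(t)\}\phi_t(T_i),$$

where $\phi_t$ is nonrandom and uniformly bounded on the window. By the definition and Lipschitz continuity of $\xi$, each average has mean $O(h)$ and variance $O((nh)^{-1})$. The Cauchy–Schwarz inequality and (A13) show that the integrated linear term is also $O_{\rm P}(r_n^2)$.

In the leading term, $\int_0^1h^{-1}K(U_i)\{X_i-\xi(t)\}dt=\widetilde X_i+O(h)$ unless $T_i$ is within $h$ of an endpoint. Replacing this integral by $\widetilde X_i$ produces independent, centered errors with second moments $O(h)$. Hence

$$\nabla I_Z(\beta_o)=\frac1n\sum_i\ell_1(Y_i,\theta_i)w(X_i)\widetilde X_i+o_{\rm P}(n^{-1/2}).$$

Lemma A3(iii) gives consistency and convergence of the Hessian to $\mathbf H_0$. The central limit theorem completes the proof. □

**Proof of Proposition 1.** Every summand of $U_D$ is bounded. By (A10) and (A11), $\|U_{Z\cup O}-U_Z\|\le C|O|$ on $\mathcal N$.

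As in Lemma A3(iii), the Jacobian of $U_Z/n$ converges uniformly on $\mathcal N$ to a continuous matrix function. Its value at $\beta_o$ is $\mathrm E\{\ell_2w(X)X\widetilde X^\top\}=\mathbf H_0$. After shrinking $\mathcal N$, with probability tending to one,

$$(\beta-\beta')^\top\{U_Z(\beta)-U_Z(\beta')\}\ge cn\|\beta-\beta'\|^2\qquad\text{for }\beta,\beta'\in\mathcal N.$$

Applying this inequality to the two zeros proves the result. □
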